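\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{How far are submodular interdiction games from submodular minimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a submodular interdiction game, a leader removes some of $n$ items, and a follower maximizes a monotone submodular function over the rest. The leader thus minimizes the follower's value function. We ask whether this bilevel problem is approximately a single level submodular minimization problem.

If the follower may select $B$ items, the value function is within a factor $B$ of a submodular function. We prove that this factor is optimal for every $B$, already for the weighted maximal covering interdiction game. With $m\ge B$ customers and any number of facilities, the optimal factor is $\min\{B,m/B\}$, up to a factor $2^{O(\sqrt{\log B})}$. For every fixed $\delta\in(0,1)$ we also construct instances of size polynomial in $B$ on which approximating the value function everywhere within $\alpha\le B^{1-\delta}$ takes $n^{\Theta(B/\alpha)}$ normalized monotone submodular lower bounds. The known submodular interdiction cuts attain this number, up to the constant in the exponent. The proofs rest on a concentration inequality that holds for all monotone submodular functions on a product space.

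Nevertheless, the follower can be eliminated when the leader has one budget constraint and the objective is a coverage function that can be evaluated and sampled efficiently. For a follower with $L$ knapsack constraints, a randomized reduction to Minimum $k$-Union gives an $O(Ln^{1/4+\varepsilon})$-approximation that respects the leader's budget. The exponent $1/4$ is optimal under the Hypergraph Dense versus Random conjecture.
\end{abstract}

\section{Introduction and Problem Definition}

An \emph{interdiction game} (IG) is a bilevel problem in which a \emph{leader} makes some items unavailable and a \emph{follower} then optimizes over the remaining ones. The leader wants the follower's optimum to be small. Exact methods commonly bound this optimum from below by \emph{interdiction cuts} \citep{fischetti}.

\citet{ts} introduced IGs with a monotone submodular objective and solved them with \emph{submodular interdiction cuts} (SICs). Each SIC starts from one follower solution. Its lifted and alternative versions add some information on how the follower would replace items of that solution. It is natural to ask how much of the follower's behavior a single cut can capture.

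For a linear objective and a cardinality constraint, one submodular function captures all of it. The follower's optimum is then a weighted matroid rank function of the available items, so the game is a single level submodular minimization problem. One may hope that the same holds, up to a constant factor, for a submodular objective. We show that it fails by the largest possible margin. We then show that for a leader with a budget and a coverage objective, a different reduction to submodular minimization succeeds.

\subsection{Problem Definition}

Let $N$ be a set of $n$ items. A \emph{polymatroid function} on $N$ is a non-decreasing submodular set function that vanishes on the empty set. Given such a function $z$ and a set $X\subseteq\{0,1\}^n$, the game is
\begin{equation}\label{eq:game}
\min_{x\in X}\Phi(N\setminus N_x),\qquad
\Phi(U)=\max\Big\{z(S): S\subseteq U,\ \sum_{i\in S}c_i^\ell\le Q_\ell,\ \ell=1,\dots,L\Big\}.
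\end{equation}
Here $N_x=\{i:x_i=1\}$ is the set of interdicted items, $L\geq 1$, and all data are non-negative. We regard the \emph{value function} $\Phi$ as a function of the set $U$ of available items. Except in Section~\ref{sec:alg}, the follower has only a cardinality constraint $|S|\le B$.

\begin{definition}
The \emph{submodularity gap} $\gamma$ of an instance is the smallest $\alpha\ge1$ for which some submodular function $g$ satisfies $g(U)\le\Phi(U)\le\alpha g(U)$ for all $U\subseteq N$.
\end{definition}

\begin{definition}
Let $w$ be the variable that represents the follower's optimum. A \emph{polymatroid cut} is an inequality $w\ge g(N\setminus N_x)$, where $g$ is a polymatroid function with $g(U)\le\Phi(U)$ for all $U\subseteq N$. We denote by $K(\alpha)$ the smallest number $K$ of polymatroid cuts $g_1,\dots,g_K$ such that $\Phi(U)\le\alpha\max_h g_h(U)$ for all $U\subseteq N$.
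\end{definition}

Both notions are independent of $X$, and neither requires the functions to be efficiently computable. Throughout, $\log$ has base two and $[s]=\{1,\dots,s\}$.

\subsection{Contribution and Outline}

Our lower bounds hold for the weighted maximal covering interdiction game (WMCIG) with equal profits. In this game the items are facilities that cover customers. The results are the following.

\begin{enumerate}
\item The worst-case submodularity gap is exactly $B$. With $m\ge B$ customers and any number of facilities, it is $\min\{B,m/B\}$ up to a factor $2^{O(\sqrt{\log B})}$ (Theorem~\ref{thm:gap}).
\item For every fixed $\delta\in(0,1)$ there are instances of size polynomial in $B$ with $K(\alpha)=n^{\Theta(B/\alpha)}$ for all $1\le\alpha\le B^{1-\delta}$ (Theorem~\ref{thm:many}). The upper bound uses only SICs without lifting. Thus, in the worst case, arbitrary polymatroid cuts can improve only the constant in the exponent.
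\item Both results follow from an inequality for every polymatroid function on a set of words. In its simplest form, it says that a small Hamming ball around a random word almost spans an independent random word (Theorem~\ref{thm:conc}).
\item If the leader has one budget constraint and $z$ is a coverage function that can be evaluated and sampled efficiently, then \eqref{eq:game} has a randomized reduction to Minimum $k$-Union that loses a factor $O(L\log^4 n)$ (Theorem~\ref{thm:alg}). This gives an $O(n^{1/4+\varepsilon})$-approximation for both games of \citet{ts}. For the WMCIG the exponent is optimal under a conjecture of \citet{cdm}.
\end{enumerate}

Section~\ref{sec:cuts} contains preliminaries, the upper bounds and a first polynomial gap. Section~\ref{sec:conc} proves the concentration inequality, and Section~\ref{sec:tight} derives the tight lower bounds. Section~\ref{sec:alg} presents the approximation algorithm. Section~\ref{sec:concl} lists open questions.

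\subsection{Previous and Related Work}

Submodularity of a value function has been used both for approximation algorithms, as in the matroid interdiction results of \citet{cz}, and for valid inequalities. \citet{zjs} characterize when the value functions of several network interdiction problems are submodular or supermodular, and report large speedups in these cases. These works concern exact submodularity.

The passage from $z$ to $\Phi$ is also studied in auction theory. It preserves the gross substitutes property \citep{bing}, but it does not preserve submodularity; \citet{cw} give a four-item example. We are not aware of an earlier superconstant lower bound on $\gamma$. General maxima of additive functions can be a factor $\Omega(\sqrt n)$ from every submodular function \citep{sketch}; see also \citet{devanur} for approximations between classes of set functions. This does not settle our question, because $\Phi$ has much more structure. It coincides with the submodular function $z$ on all sets of at most $B$ items, and these values determine it.

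Theorem~\ref{thm:conc} extends the blowing-up phenomenon of \citet{agk} from subsets of a product space to polymatroid functions, with weaker constants. Measuring the distance of a word to several words at once is an idea of \citet{talagrand}. The theorem is different from the known tail bounds for a submodular function of a random set \citep{blm,vondrak}, which we also use.

For linear objectives and fixed numbers of constraints, \citet{cwz} give an $(L+\varepsilon)$-approximation. For arbitrary numbers of constraints they give an algorithm that exceeds the leader's budget. \citet{ww} approximate a vertex coverage game with a randomizing leader. Without a follower constraint, the WMCIG is the interdiction covering problem of \citet{church}, whose unweighted version is Minimum $k$-Union. \citet{cdm} approximate the latter within $O(n^{1/4+\varepsilon})$, and we use their algorithm as a subroutine.

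\section{Polymatroid Cuts}\label{sec:cuts}

\subsection{Preliminaries on Submodular Functions}

We write $\rho_i(S)=z(S\cup\{i\})-z(S)$ for the marginal gains of the objective. For any polymatroid function $g$, let $g(V\mid U)=g(U\cup V)-g(U)$. The following facts are standard.

\begin{proposition}
The quantity $g(V\mid U)$ is non-increasing in $U$, and non-decreasing and subadditive in $V$. Moreover, for all sets $U,V,V_1,\dots,V_r$,
\begin{align}
g(V\mid U)&\le g\Big(V\Bigm|\bigcup_h V_h\Big)+\sum_h g(V_h\mid U),\label{eq:tri}\\
\sum_h g\Big(V_h\Bigm|\bigcup_{h'\ne h}V_{h'}\Big)&\le g\Big(\bigcup_h V_h\Big).\label{eq:chain}
\end{align}
\end{proposition}

\begin{proof}
The first sentence follows from monotonicity and diminishing gains. With $W=\bigcup_hV_h$ we have $g(V\mid U)\le g(V\cup W\mid U)=g(V\mid U\cup W)+g(W\mid U)$, which gives \eqref{eq:tri}. In \eqref{eq:chain}, conditioning only on the sets with $h'<h$ does not decrease any term, and the sum then telescopes.
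\end{proof}

\begin{proposition}[\citealp{blm}]\label{prop:tail}
Let $Z\ge0$ be a function of finitely many independent random variables. Suppose that for each $h$ there is a function $Z_h$ of all variables except the $h$th such that $0\le Z-Z_h\le1$ and $\sum_h(Z-Z_h)\le Z$. Then $\Pr[Z\ge u]\le(e\,\E Z/u)^u$ for all $u>0$.
\end{proposition}

\subsection{Relation to Submodular Interdiction Cuts and Basic Bounds}

A polymatroid cut is equivalent on binary points to a possibly exponential family of linear inequalities, which the greedy algorithm separates \citep{edmonds}. The \emph{improved SIC} of \citet{ts} for a follower solution $S=\{i_1,\dots,i_r\}$ can be written as
\begin{equation}\label{eq:sic}
w\ge\sum_{h=1}^r\rho_{i_h}(\{i_1,\dots,i_{h-1}\})(1-x_{i_h}).
\end{equation}
It is a polymatroid cut with an additive function $g$, and it dominates their basic SIC.

Their lifted and alternative cuts also have the form $w\ge\sum_ia_i(1-x_i)$. Since $\Phi$ is non-decreasing, an inequality of this form that is valid on $\{0,1\}^n$ stays valid when its negative coefficients are replaced by zero. Hence every such inequality is dominated by a polymatroid cut.

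\begin{proposition}\label{prop:upper}
The submodularity gap is attained by a polymatroid function. If $1\le B\le n$, then $\gamma\le\min\{B,n/B\}$. For every $\alpha\ge1$, improved SICs alone give $K(\alpha)\le n^{\lceil B/\alpha\rceil}$.
\end{proposition}

\begin{proof}
Let $g$ be submodular with $\Phi/\alpha\le g\le\Phi$. The function $U\mapsto\min_{V\supseteq U}g(V)$ is submodular and non-decreasing. It satisfies the same bounds because $\Phi$ is non-decreasing, so it also vanishes on $\emptyset$.

For any set $S$, the successive marginal gains in \eqref{eq:sic} sum to $z(S)$. Keeping the items with the $r\le|S|$ largest gains yields a subset of value at least $(r/|S|)z(S)$. Consequently, $g(U)=\max_{i\in U}z(\{i\})$, with $g(\emptyset)=0$, gives $\gamma\le B$, and $g=(B/n)z$ gives $\gamma\le n/B$.

It also follows that every $U$ contains a set $S$ of at most $\lceil B/\alpha\rceil$ items with $z(S)\ge\Phi(U)/\alpha$. The improved SIC of $S$ has value $z(S)$ at $U$. There are at most $n^{\lceil B/\alpha\rceil}$ non-empty sets of this size.
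\end{proof}

\subsection{Two Games with a Coverage Objective}

Both of the following games are due to \citet{ts}. In each, the leader interdicts at most $k$ items and the follower selects at most $B$.

\begin{definition}[WMCIG]
Each facility $i\in N$ covers a set $J(i)$ of customers, and customer $j$ has profit $p_j\ge0$. The value $z(S)$ is the total profit of $\bigcup_{i\in S}J(i)$.
\end{definition}

\begin{definition}[Bipartite inference interdiction game, BIIG]
The items are joined to targets by a bipartite graph. A selected item $i$ activates each adjacent target independently with probability $p_i$. The value $z(S)$ is the expected number of activated targets.
\end{definition}

In a WMCIG instance with at most $m$ customers, where $m\ge B$, the follower can cover the $B$ most profitable customers that are covered by $U$, or all of them if there are fewer. Therefore $(B/m)z\le\Phi\le z$, and
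\begin{equation}\label{eq:upper}
\gamma\le\min\{B,m/B\}.
\end{equation}

Before turning to tight bounds, we give a short proof that the gap can be polynomial in $n$. Its coordinatewise exchange is modeled on the proof of the Sauer--Shelah lemma by \citet{pajor}.

\begin{proposition}\label{prop:first}
For infinitely many $n$ there is a WMCIG instance with $n$ facilities, at most $n$ customers and unit profits such that $\gamma\ge n^{1/25}/4$.
\end{proposition}

\begin{proof}
Let $s$ be even and $B=2^{s/2}$. The customers are the points of $\{0,1\}^s$. The facilities are the words in $\{0,1,*\}^s$ with exactly $s/2$ stars, and each covers the subcube that it describes. Thus $2^s\le n\le2^{3s/2}$.

Let $g$ be a polymatroid function with $\Phi/\gamma\le g\le\Phi$. Extend $g$ and $\Phi$ to subsets of $\{0,1,*\}^s$ by ignoring words outside $N$. For a uniformly random $a\in\{0,1\}^s$, put $U=\prod_j\{a_j,*\}$. Let $V=\prod_jV_j$, where the $V_j$ are independently $\{0,1,*\}$ or $\{*\}$, each with probability $1/2$. These two sets are the union and the intersection of $\{0,*\}$ and $\{1,*\}$. Applying submodularity to one coordinate at a time gives $\E g(U)\ge\E g(V)$.

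With probability at least $1/2$, at least $s/2$ factors of $V$ equal $\{0,1,*\}$. Then $V$ contains $B$ facilities that partition the customers. Hence $\E g(V)\ge2^s/(2\gamma)$.

Every facility in $U$ covers $a$. By Hoeffding's inequality, the fraction of all customers within Hamming distance $0.353s$ of $a$ is at most $e^{-2(0.147)^2s}$. Among the $2^{s/2}$ customers of a facility in $U$, the fraction at a larger distance is at most $e^{-4(0.103)^2s}$. Both fractions are at most $e^{-0.042s}$, so $g(U)\le\Phi(U)\le2^{s+1}e^{-0.042s}$. It follows that $\gamma\ge e^{0.042s}/4\ge n^{1/25}/4$.
\end{proof}

\section{A Concentration Inequality for Polymatroid Functions}\label{sec:conc}

In this section, the items are the words of length $s$ over a finite alphabet $\Sigma$, that is, $N=\Sigma^s$. Let $q=2^\kappa$ for an integer $\kappa\ge1$, and draw $q$ independent uniform words $a^0,\dots,a^{q-1}$. For $\lambda\ge0$ define the random set
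\[
U_\lambda=\big\{y\in N:\ y_j\notin\{a^1_j,\dots,a^{q-1}_j\}\text{ for at most $\lambda$ positions } j\big\}.
\]
It does not depend on $a^0$. For $q=2$ it is the Hamming ball of radius $\lambda$ around $a^1$.

\begin{theorem}\label{thm:conc}
Let $t\ge\kappa$ be a real number and $D\ge0$ an integer such that
\begin{equation}\label{eq:par}
\lambda\ge17\,t\,(1+18/\kappa)^D\qquad\text{and}\qquad s\le(8/7)^D\lambda .
\end{equation}
Then every polymatroid function $g$ on $\Sigma^s$ satisfies
\[
\E\,g(\{a^0\}\mid U_\lambda)\le2^{-t}g(N).
\]
\end{theorem}

\begin{example}
Let $q=2$ and $A\subseteq\Sigma^s$. Set $g(V)=1$ if $V$ meets $A$, and $g(V)=0$ otherwise. The theorem then reads $\Pr[a^0\in A]\cdot\Pr[\mathrm{dist}(a^1,A)>\lambda]\le2^{-t}$. If $\lambda$ is a fixed fraction of $s$ and $s$ is large, then $t$ can be taken proportional to $s$. This is the usual concentration of measure in Hamming space.
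\end{example}

The proof passes from $a^0$ to $U_\lambda$ through words that take fewer and fewer letters from $a^0$. For $u\in\mathbb Z_q^s$, let $y(u)$ be the word whose $j$th letter is $a^{u_j}_j$. For $I\subseteq[s]$ put
\[
H(I)=\{y(u):\ u_j=0\text{ if and only if }j\in I\}.
\]
Then $H([s])=\{a^0\}$, and $H(I)\subseteq U_\lambda$ whenever $|I|\le\lambda$. We need a code, which we obtain by the argument of \citet{gilbert}.

\begin{lemma}\label{lem:code}
For every integer $d\ge1$ there is a set $\mathcal C\subseteq\mathbb Z_q^d$ with $|\mathcal C|\ge q^{d/8}$ in which any two distinct vectors agree in fewer than $3d/4$ positions.
\end{lemma}

\begin{proof}
Let $Y$ count the positions in which a uniform vector agrees with a fixed one. Then $\E q^Y=(2-1/q)^d\le q^{5d/8}$, since $3/2\le2^{5/8}$ and $2\le4^{5/8}$. Markov's inequality gives $\Pr[Y\ge3d/4]\le q^{-d/8}$. Take an inclusion-maximal set $\mathcal C$ with the required agreement property. Every vector agrees with some member of $\mathcal C$ in at least $3d/4$ positions, so $|\mathcal C|q^{-d/8}\ge1$.
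\end{proof}

The next lemma is the main step. By \eqref{eq:chain}, some member of a large family of sets is almost spanned by the others. The symmetry of the random words lets us take this member to be $H(I)$.

\begin{lemma}\label{lem:step}
Let $I\subseteq[s]$ and let $d$ be an integer with $1\le d\le|I|$. There is a non-random family $\mathcal I$ of at most $2^d$ subsets of $I$, each of size at most $7|I|/8$, such that
\[
\E\,g\Big(H(I)\Bigm|\bigcup_{I'\in\mathcal I}H(I')\Big)\le q^{-d/8}g(N).
\]
\end{lemma}

\begin{proof}
Partition $I$ into blocks $I_1,\dots,I_d$, each of size at least $\lfloor|I|/d\rfloor\ge|I|/(2d)$. Let $\mathcal I$ consist of all unions of fewer than $3d/4$ blocks. Such a union omits more than $d/4$ blocks and hence at least $|I|/8$ positions.

For $c\in\mathbb Z_q^d$ define
\[
V_c=\{y(u):\ u_j=c_h\text{ for all }h\in[d],\ j\in I_h,\text{ and }u_j\ne0\text{ for all }j\notin I\}.
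\]
Apply \eqref{eq:chain} to the sets $V_c$ with $c$ in the code $\mathcal C$ of Lemma~\ref{lem:code}, and take expectations. We obtain a fixed $c^*\in\mathcal C$ with
\begin{equation}\label{eq:star}
\E\,g\Big(V_{c^*}\Bigm|\bigcup_{c\in\mathcal C\setminus\{c^*\}}V_c\Big)\le q^{-d/8}g(N).
\end{equation}

Now replace the letter $a_j^r$ by $a_j^{r-c_h^*}$ for all $h\in[d]$, $j\in I_h$ and $r\in\mathbb Z_q$. This is a fixed permutation of independent, identically distributed letters, so it preserves their joint distribution. It turns each $V_c$ into $V_{c-c^*}$. Therefore \eqref{eq:star} also holds with $V_0$ in place of $V_{c^*}$ and $V_{c-c^*}$ in place of $V_c$.

We have $V_0=H(I)$. For $c\in\mathcal C\setminus\{c^*\}$ we have $V_{c-c^*}\subseteq H(I')$, where $I'$ is the union of the blocks $I_h$ with $c_h=c_h^*$. This set $I'$ belongs to $\mathcal I$. Conditioning on a larger set cannot increase a marginal gain, which proves the lemma.
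\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Fix $\lambda$. We show the following by induction on $D$. If $t\ge\kappa$ and $\lambda\ge17t(1+18/\kappa)^D$, then every $I\subseteq[s]$ with $|I|\le(8/7)^D\lambda$ satisfies
\[
\E\,g(H(I)\mid U_\lambda)\le2^{-t}g(N).
\]
The theorem is the case $I=[s]$.

If $|I|\le\lambda$, the left-hand side is zero. This covers $D=0$. Otherwise put
\[
d=\lceil8(t+1)/\kappa\rceil,\qquad t'=t(1+18/\kappa).
\]
Since $t\ge\kappa\ge1$, we have $d\le17t/\kappa\le\lambda<|I|$ and $t'\ge t+d+1$. Let $\mathcal I$ be the family of Lemma~\ref{lem:step}. The induction hypothesis, with $D-1$ and $t'$, applies to each $I'\in\mathcal I$. By \eqref{eq:tri},
\[
\E\,g(H(I)\mid U_\lambda)\le\big(2^{-\kappa d/8}+2^{d}2^{-t'}\big)g(N)\le\big(2^{-t-1}+2^{-t-1}\big)g(N).\qedhere
\]
\end{proof}

\section{Tight Bounds for the Value Function}\label{sec:tight}

We construct instances in which the facilities of $U_\lambda$ mostly cover the same customers, while random facilities mostly cover different ones. A follower with budget $B$ sees a large difference between the two. The next lemma shows that a polymatroid cut does not.

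\begin{lemma}\label{lem:random}
Consider an instance with $N=\Sigma^s$ and $z(\{i\})=1$ for all $i$. Let $\kappa,t,D,\lambda$ satisfy the assumptions of Theorem~\ref{thm:conc}, and suppose that $\Phi(U_\lambda)\le v$ always holds. Let $R$ be the set formed by $B$ independent uniform draws from $N$. Then every polymatroid cut $g$ satisfies
\[
\E g(R)\le v+B^22^{-t}.
\]
\end{lemma}

\begin{proof}
Draw $U_\lambda$ independently of $R$. Then $g(R)$ is at most $g(U_\lambda)\le v$ plus the marginal gains of the $B$ draws with respect to $U_\lambda$. Each draw can play the role of $a^0$ in Theorem~\ref{thm:conc}, and $g(N)\le\Phi(N)\le B$.
\end{proof}

\subsection{A Single Submodular Function}

Let $\gamma(B,m)$ be the supremum of the submodularity gap over all WMCIG instances with budget $B$ and at most $m$ customers.

\begin{theorem}\label{thm:gap}
There is an absolute constant $c$ such that, for all $m\ge B\ge2$,
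\[
2^{-c\sqrt{\log B}}\,\min\{B,m/B\}\ \le\ \gamma(B,m)\ \le\ \min\{B,m/B\}.
\]
Moreover, $\sup_m\gamma(B,m)=B$ for every $B$. The lower bounds hold with equal profits.
\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:upper}. For the lower bounds, let the facilities be the words $y\in\Sigma^s$. The customers are the pairs in $[s]\times\Sigma$, each with profit $1/s$. Facility $y$ covers the $s$ customers $(j,y_j)$.

The customers $(j,a^r_j)$ with $j\in[s]$ and $1\le r\le q-1$ have total profit at most $q-1$. A facility in $U_\lambda$ covers at most $\lambda$ other customers. Hence $\Phi(U_\lambda)\le q-1+B\lambda/s$.

On the other hand, $\Phi(R)=z(R)$, and a random facility covers a given customer with probability $1/|\Sigma|$. Proposition~\ref{prop:upper} and Lemma~\ref{lem:random} give
\begin{equation}\label{eq:gap}
\gamma\ \ge\ \frac{|\Sigma|\big(1-(1-1/|\Sigma|)^B\big)}{q-1+B\lambda/s+B^22^{-t}}
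\end{equation}
whenever $t\ge\kappa$ and \eqref{eq:par} holds.

For the first claim, choose $|\Sigma|=B$ and $s=\min\{B,\lfloor m/B\rfloor\}$. There are at most $m$ customers, and $s\ge\frac12\min\{B,m/B\}$. Put
\[
\kappa=\big\lceil\sqrt{\log B}\,\big\rceil,\qquad t=2\log B,\qquad D=\lceil\log_{8/7}B\rceil,\qquad\lambda=17t(1+18/\kappa)^D.
\]
Then $t\ge\kappa$ and $s\le B\le(8/7)^D\lambda$. Both $q$ and $\lambda\le17te^{18D/\kappa}$ are $2^{O(\sqrt{\log B})}$. Since $s\le B$, inequality \eqref{eq:gap} yields $\gamma\ge(1-1/e)s/(q+\lambda)$, as required.

For the second claim, fix $B$ and choose $\kappa=1$, $t=D\ge1$, $\lambda=17D\cdot19^D$ and $s=\lfloor(8/7)^D\lambda\rfloor$. As $D$ and $|\Sigma|$ tend to infinity, the denominator of \eqref{eq:gap} tends to $1$ and the numerator tends to $B$.
\end{proof}

\begin{remark}
In the worst case, no submodular function approximates $\Phi$ better than the profit of the best single facility does. Taking $B=\lfloor\sqrt m\rfloor$ shows that the worst gap with $m$ customers is $m^{1/2-o(1)}$. These instances have exponentially many facilities. The next construction has polynomial size.
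\end{remark}

\subsection{Families of Polymatroid Cuts}

\begin{theorem}\label{thm:many}
For every $\delta\in(0,1)$ there is an integer $\omega$ with the following property. For every sufficiently large power of two $B$, there is a WMCIG instance with budget $B$, $n=B^\omega$ facilities, at most $n$ customers and equal profits such that
\[
n^{\frac{\delta}{8\omega}\cdot\frac B\alpha}\ \le\ K(\alpha)\ \le\ n^{2B/\alpha}\qquad\text{for all }1\le\alpha\le B^{1-\delta}.
\]
In particular, this instance has $\gamma>B^{1-\delta}$.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}.

\emph{Parameters.} Choose $\eta\in(0,1)$ with $(e/\eta)^\eta\le2^{\delta/3}$. Then choose $\varepsilon>0$ with $(e\varepsilon/\eta)^\eta\le1/2$, and an integer $D\geq0$ with $(8/7)^D\ge2/\varepsilon$. Put $\lambda_0=34\cdot19^D$ and $\omega=\lfloor(8/7)^D\lambda_0\rfloor$, so that $\lambda_0\le\varepsilon\omega$. These constants depend only on $\delta$. For $B=2^b$ set
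\[
\Sigma=\{0,1\},\qquad s=\omega b,\qquad\kappa=1,\qquad t=2b,\qquad\lambda=\lambda_0b.
\]
The assumptions of Theorem~\ref{thm:conc} hold.

\emph{The instance.} The facilities are the $B^\omega$ words in $\{0,1\}^s$. Divide $[s]$ into $b$ groups of $\omega$ positions. A customer is a tuple $(j_1,\dots,j_b;\sigma_1,\dots,\sigma_b)$, where $j_h$ is a position in group $h$ and $\sigma_h\in\{0,1\}$. It has profit $\omega^{-b}$, and facility $y$ covers it if $y_{j_h}=\sigma_h$ for all $h$. There are $(2\omega)^b\le n$ customers, with total profit $B$. Every facility earns $1$, and a random facility covers a given customer with probability $1/B$.

\emph{Balls have small value.} Here $U_\lambda$ is the ball of radius $\lambda$ around $a^1$. Call a customer \emph{near} if $\sigma_h\ne a^1_{j_h}$ for at most $\eta b$ indices $h$. The near customers have total profit
\[
\sum_{i\le\eta b}\binom bi\le(e/\eta)^{\eta b}\le B^{\delta/3}.
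\]
Fix $y\in U_\lambda$. Choose $j_h$ uniformly in group $h$, independently for all $h$, and let $Y$ count the indices with $y_{j_h}\ne a^1_{j_h}$. The profit that $y$ earns from customers that are not near equals $\Pr[Y>\eta b]$. The variable $Y$ is a sum of independent indicators with $\E Y\le\lambda/\omega\le\varepsilon b$. By Proposition~\ref{prop:tail}, this profit is at most $(e\varepsilon/\eta)^{\eta b}\le1/B$. Thus $\Phi(U_\lambda)\le B^{\delta/3}+1$.

\emph{One cut is rarely large on $R$.} Let $g$ be a polymatroid cut. Lemma~\ref{lem:random} gives $\E g(R)\le B^{\delta/3}+2$. Let $Z=g(R)$, and let $Z_h$ be the value of $g$ when the $h$th draw is omitted. We have $0\le Z-Z_h\le1$ because $g(\{i\})\le\Phi(\{i\})=1$. Also $\sum_h(Z-Z_h)\le Z$ by \eqref{eq:chain}. Put $u=B/(2\alpha)\ge B^\delta/2$. For large $B$ we have $e\,\E Z/u\le B^{-\delta/2}$, and Proposition~\ref{prop:tail} gives
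\begin{equation}\label{eq:rare}
\Pr\big[g(R)\ge B/(2\alpha)\big]\le B^{-\delta B/(4\alpha)}.
\end{equation}

\emph{Counting cuts.} We have $\Phi(R)=z(R)\le B$ and $\E z(R)\ge(1-1/e)B\ge5B/8$. Hence $\Phi(R)\ge B/2$ with probability at least $1/4$. Whenever this happens, one of the $K(\alpha)$ cuts must have value at least $B/(2\alpha)$ at $R$. By \eqref{eq:rare} and the union bound,
\[
K(\alpha)\ge\tfrac14B^{\delta B/(4\alpha)}\ge B^{\delta B/(8\alpha)}
\]
for large $B$. This is the claimed lower bound. Since it exceeds one, Proposition~\ref{prop:upper} gives $\gamma>B^{1-\delta}$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:gap} and~\ref{thm:many} concern descriptions of $\Phi$ that are valid and accurate on all of $\{0,1\}^n$. They do not exclude methods that use the structure of a particular set $X$. The next section gives such a method.
\end{remark}

\section{An Approximation Algorithm for a Leader with a Budget}\label{sec:alg}

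We return to a follower with $L$ knapsack constraints. The leader's feasible set is now $X=\{x\in\{0,1\}^n:\sum_id_ix_i\le k\}$, with $d_i,k\ge0$. We write $d(U)=\sum_{i\in U}d_i$.

A \emph{coverage function} has the form $z(S)=\sum_{T\subseteq N:\,T\cap S\ne\emptyset}p_T$ with $p_T\ge0$. We call it \emph{sampleable} if two tasks can be done in polynomial time: evaluating $z$, and, for any $i$ with $z(\{i\})>0$, drawing a set $T\ni i$ with probability $p_T/z(\{i\})$.

Both games have sampleable objectives. In the WMCIG, draw a customer of $J(i)$ proportionally to its profit, and let $T$ be the set of facilities covering it. In the BIIG, draw a uniform target adjacent to $i$. Then let $T$ contain $i$ and, independently with probability $p_{i'}$, each other neighbor $i'$ of that target.

\emph{Minimum $k$-Union} asks for a prescribed number of sets from a given family such that their union is smallest.

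\begin{theorem}\label{thm:alg}
Suppose that Minimum $k$-Union with at most $n$ sets has a polynomial-time $\beta$-approximation. Then game \eqref{eq:game} with one leader budget and a sampleable coverage objective has a randomized polynomial-time algorithm with the following guarantee. It always returns some $x\in X$, and with probability $1-O(1/n)$,
\[
\Phi(N\setminus N_x)\le O\big(L(\beta+\log n)\log^3n\big)\cdot\OPT .
\]
In particular, there is an $O(Ln^{1/4+\varepsilon})$-approximation for every fixed $\varepsilon>0$.
\end{theorem}

The last statement uses Theorem~1.6 of \citet{cdm}, which provides $\beta=O(n^{1/4+\varepsilon})$ for every fixed $\varepsilon>0$.

The idea is to sample the sets $T$ so sparsely that most small marginal gains become zero. Let $\Phi_B(U)=\max\{z(S):S\subseteq U,\ |S|\le B\}$.

\begin{lemma}\label{lem:half}
Let $\tau>0$, let $M\subseteq N$ satisfy $z(\{i\})\le\tau$ for all $i\in M$, and let $B\in[n]$ and $1\le r\le|M|$. There is a randomized polynomial-time procedure that either fails or returns a set $V\subseteq M$ of $\lceil r/2\rceil$ items, such that:
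\begin{enumerate}
\item[(i)] if some $U\subseteq M$ with $|U|=r$ has $\Phi_B(U)\le\tau$, it returns a set with probability at least $1/2$;
\item[(ii)] it returns a set with $\Phi_B(V)>16(\beta+24\ln n)\tau$ with probability at most $n^{-5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Perform $nB$ independent trials, using the sampling device of \citet{kl}. In a trial, select item $i\in M$ with probability $z(\{i\})/(8n\tau)$, and select nothing with the remaining probability. If $i$ is selected, draw $T\ni i$ and keep it only if $i$ is the smallest index in $T\cap M$. A trial thus keeps each set $T$ that meets $M$ with probability $p_T/(8n\tau)$.

For $S\subseteq M$, let $\hat z(S)$ be the number of trials whose kept set meets $S$. It is binomial with mean $Bz(S)/(8\tau)$. Minimizing $\hat z(V)$ over the sets $V\subseteq M$ of $\lceil r/2\rceil$ items is an instance of Minimum $k$-Union. Run the $\beta$-approximation on it. Return its solution $V$ if $\hat z(V)\le\beta B$, and fail otherwise.

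(i) Starting from $S=\emptyset$, add items of $U$ with marginal gain greater than $\tau/B$ for as long as possible. Since $\Phi_B(U)\le\tau$, fewer than $B$ items are added. At the end, $z(S)\le\tau$ and $\rho_i(S)\le\tau/B$ for all $i\in U$.

Call $i\in U$ \emph{bad} if some kept set contains $i$ and misses $S$. This has probability at most $nB\rho_i(S)/(8n\tau)\le1/8$. By Markov's inequality, more than $r/2$ items are bad with probability at most $1/4$, and $\hat z(S)>B$ with probability at most $1/8$. If neither event occurs, there is a set $V'$ of $\lceil r/2\rceil$ items of $U$ that are not bad. It satisfies $\hat z(V')\le\hat z(S)\le B$, so the procedure does not fail.

(ii) Let $S\subseteq M$ have at most $B$ items and $z(S)>16(\beta+24\ln n)\tau$. Then $\mu=\E\hat z(S)>2\beta B+48B\ln n$. By the Chernoff bound, $\Pr[\hat z(S)\le\beta B]\le e^{-\mu/8}\le n^{-6B}$. There are at most $n^B$ such sets. If all of them have $\hat z(S)>\beta B$, none is contained in a returned set.
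\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Preprocessing.} Items with $z(\{i\})=0$ and items that alone violate a follower constraint do not affect $\Phi$. We leave them uninterdicted. Items with $d_i=0$ are interdicted. Remove all these items from $N$, keeping $n$ as an upper bound on $|N|$. The leader must now leave a set $U$ with $d(U)\ge W$, where $W=d(N)-k$. If $W\le0$, she interdicts everything. So assume $W>0$, and let $U^*$ be an optimal set to leave.

\emph{Replacing the knapsack constraints.} Let $c_i=\max_\ell c_i^\ell/Q_\ell\le1$, with $0/0=0$. Let $B_i$ be the largest power of two with $B_i\le n$ and $B_ic_i\le1$. Put
\[
N^B=\{i:B_i=B\},\qquad\Psi(U)=\sum_B\Phi_B(U\cap N^B),
\]
where $B$ ranges over the powers of two up to $n$. Any $B$ items of $N^B$ are feasible for the follower. Conversely, a feasible subset of $N^B$ has at most $2LB$ items. Indeed, either $2B>n$, or its items have $c_i>1/(2B)$ while these values sum to at most $L$. By subadditivity of $z$,
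\begin{equation}\label{eq:psi}
\Phi(U)\le2L\,\Psi(U)\qquad\text{and}\qquad\Psi(U)\le(1+\log n)\,\Phi(U).
\end{equation}
The function $\Psi$ is non-decreasing and subadditive. It can be estimated within a factor two, since the greedy algorithm attains at least a fraction $1-1/e$ of each term \citep{nwf}.

\emph{The algorithm.} Perform the following run for each $\tau=2^hz(\{i\})$ with $i\in N$ and $0\le h\le\lceil\log n\rceil$. Start with $U=\emptyset$ and repeat these steps, which form a \emph{round}, while $d(U)<W$.
\begin{enumerate}
\item Partition the items $i\notin U$ with $z(\{i\})\le\tau$ into classes according to the pair $(B_i,\lfloor\log d_i\rfloor)$.
\item For every class $M$ and every $1\le r\le|M|$, call the procedure of Lemma~\ref{lem:half} $\lceil4\log n\rceil$ times, with $B$ equal to the common value $B_i$ of the class.
\item If no call returns a set, abandon the run. Otherwise add to $U$ a returned set $V$ with the largest $d(V)$.
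\end{enumerate}
Among the completed runs, choose the set $U$ with the smallest estimate of $\Psi$, and interdict $N\setminus U$. If no run is completed, interdict nothing. The result is feasible. A run has at most $n$ rounds, so the running time is polynomial.

\emph{Progress in a round.} The optimum lies between $\max_{i\in U^*}z(\{i\})$ and $n$ times this value. Hence some run has $\OPT\le\tau\le2\OPT$, and we analyze this run.

At the start of a round, let $\Delta=d(U^*\setminus U)$, which is positive. The items of $U^*\setminus U$ with $d_i\ge\Delta/(2n)$ have total cost at least $\Delta/2$. They lie in at most $G=(3+\log n)^2$ classes. Thus some class $M$ has $d(U^*\cap M)\ge\Delta/(2G)$. It also satisfies $\Phi_B(U^*\cap M)\le\Phi(U^*)\le\tau$.

By Lemma~\ref{lem:half} and a union bound, with probability $1-O(1/n)$ the following holds in every round. Some call with this class $M$ and $r=|U^*\cap M|$ returns a set, and every returned set has $\Psi(V)=O(\beta+\log n)\tau$. Assume this event. Costs within a class differ by a factor less than two, so the set added in the round satisfies
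\begin{equation}\label{eq:progress}
d(V)\ge d(U^*\cap M)/4\ge d(U^*\setminus U)/(8G).
\end{equation}

\emph{The value of the run.} If the final set $U$ is contained in $U^*$, then $\Psi(U)\le\Psi(U^*)$. Otherwise, consider the first round that adds an item $i\notin U^*$, and let $\Delta_0$ be its value of $\Delta$. The set added in this round lies in one class, so \eqref{eq:progress} gives $d_i\ge\Delta_0/(16nG)$.

After this round, the quantity $\pi=d(U^*)-d(U)+d_i$ always satisfies $\pi\le d(U^*\setminus U)\le\Delta_0$. By \eqref{eq:progress}, each further round decreases $\pi$ by at least $\pi/(8G)$. A round starts only if $d(U)<W\le d(U^*)$, which implies $\pi>d_i$. Therefore only $O(G\log(nG))=O(\log^3n)$ further rounds take place.

All sets added before the round that adds $i$ are contained in $U^*$. By subadditivity,
\[
\Psi(U)\le\Psi(U^*)+O\big((\beta+\log n)\log^3n\big)\,\tau .
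\]
The set chosen by the algorithm has at most twice this value of $\Psi$. The theorem now follows from \eqref{eq:psi}.
\end{proof}

\begin{remark}
The WMCIG with unit profits and $B=n$ is Minimum $k$-Union. The two problems therefore have the same randomized approximability, up to polylogarithmic factors. Under the Hypergraph Dense versus Random conjecture \citep[Conjecture~1.5]{cdm}, Minimum $k$-Union has no polynomial-time $O(n^{1/4-\varepsilon})$-approximation for any fixed $\varepsilon>0$. Under this conjecture, the exponent in Theorem~\ref{thm:alg} is optimal.
\end{remark}

\begin{remark}
Lemma~\ref{lem:half} is consistent with Section~\ref{sec:tight}. The submodular function $\hat z$ need not be small on a set $U$ with small $\Phi_B(U)$. It is only shown to be small on half of $U$, and a leader with a budget can make up the other half in later rounds.
\end{remark}

\section{Conclusion}\label{sec:concl}

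A cardinality constraint on the follower can move the value function a full factor $B$ away from every submodular function. As global descriptions of this function, arbitrary polymatroid cuts are in the worst case no more compact than the existing SICs, up to the constant in the exponent. For sampleable coverage objectives, a leader with one budget and a fixed number of follower constraints, the game is nevertheless within polylogarithmic factors of a single level problem.

Several questions remain open. In terms of $n$ alone, Propositions~\ref{prop:upper} and~\ref{prop:first} place the exponent of the worst submodularity gap between $1/25$ and $1/2$. We do not know whether the factor $2^{O(\sqrt{\log B})}$ in Theorem~\ref{thm:gap} can be made polylogarithmic. Finally, our instances are high-dimensional, and the gap may be much smaller when facilities cover disks in the plane.

\end{document}
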